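\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{\bf Theorem}[section]
\newtheorem{lemma}[theorem]{\bf Lemma}
\newtheorem{proposition}[theorem]{\bf Proposition}
\newtheorem{remark}[theorem]{\bf Remark}
\newtheorem{definition}[theorem]{\bf Definition}
\newenvironment{pf}{\noindent{\em Proof:}}{\quad\hfill$\Box$\vspace{2ex}}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\ii}{\mathbf{i}}

\begin{document}

\title{Random phaseless sampling in shift-invariant spaces at the critical density, without causality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Li and Sun proved that, under a generalized Haar condition (GHC) on the generator, a nonseparable causal signal in a shift-invariant space is almost surely determined by random phaseless samples of density $3$ in the complex case and $2$ in the real case. Under the same condition we lower these densities to $2$ and $1$, and we remove the causality assumption. The new densities are attained, and no set of smaller density can be used. On the line we also find all allocations of random samples to the unit intervals that work for every GHC-generator. In the complex case every interval needs two samples, and a third is needed on some set of intervals that is unbounded in both directions, however sparse. In the real case the corresponding numbers are one and two. For local reconstruction, $L$ complex coefficients are determined by the optimal number $2L$ of samples instead of $3L-2$. Finally, we show that $2$ and $1$ remain the critical densities in every dimension for a class of generators with rectangular support, which includes tensor products of piecewise analytic GHC-generators.
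\end{abstract}

\begin{IEEEkeywords}
Random phaseless sampling, shift-invariant space, generalized Haar condition, critical sampling density, noncausal signals, multivariate signals.
\end{IEEEkeywords}

\section{Introduction}\label{intro}

Phase retrieval asks whether a signal can be identified from the moduli of linear measurements. Such data do not see a constant unimodular factor, so identification is always understood up to that factor. When the measurements are the point values $|f(x)|$, $x\in X$, the problem is called \emph{phaseless sampling} (PLS). This paper determines how dense a random set $X$ has to be when $f$ lies in a shift-invariant space (SIS) whose compactly supported generator satisfies a generalized Haar condition.

We treat the two scalar fields together. Let $\F$ be $\R$ or $\C$, and put
\[
\kappa:=\dim_{\R}\F\in\{1,2\},\qquad \T:=\{\zeta\in\F:|\zeta|=1\}.
\]
For a compactly supported generator $\phi:\R^d\to\F$, let
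\[
S(\phi):=\Big\{\sum_{k\in\Z^d}c_k\phi(\cdot-k):c_k\in\F\Big\},
\]
and let $V(\phi)$ be the subspace given by $\{c_k\}\in\ell^2$. A nonzero signal $f$ in either space is \emph{nonseparable} if it cannot be written as $f_1+f_2$ with nonzero $f_1,f_2$ in that space and $f_1f_2\equiv0$. This property is necessary for PLS, since otherwise $|f_1+f_2|=|f_1-f_2|$. For $d=1$, a signal is \emph{causal} if $c_k=0$ for $k<0$ and $c_0\neq0$.

\subsection{Related work}

One line of work looks for a deterministic set that serves all nonseparable signals at once. For real generators with support length $s$ and a full spark property, Chen, Cheng, Sun and Wang \cite{CCSW} obtained such sets of density $2s-1$, and also of density $s$. W.~Sun \cite{Sun} characterized these sets in real spline spaces, as well as the finite sets that determine almost every spline on a bounded interval. Cheng, Jiang and Sun \cite{CJS} treated real signals on $\R^d$, with density $\prod_i(2s_i-1)$ for tensor product B-splines of orders $s_i$. Chen and Wang \cite{CW} considered complex signals with a real generator, up to conjugation, with density $s(s+1)/2$ under a spanning condition.

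Li and Sun \cite{LS} instead fixed the signal and drew the points at random. They introduced the generalized Haar condition (GHC) recalled below. Their main theorem \cite[Theorem II.5]{LS} says that, for a complex GHC-generator, three random samples per unit interval determine a nonseparable causal signal with probability $1$. In the real case two samples suffice \cite[Theorem III.1]{LS}. We know of no later improvement of these densities, and they are the results that we sharpen.

Finite-dimensional theory suggests what the best densities should be. Almost every vector in $\C^L$ is determined by $2L$ generic intensities, and almost every vector in $\R^L$ by $L+1$ \cite{BCE,HRWX}. Both numbers are minimal; see Xu \cite{Xu} for the complex case and \cite{BCE,FMNW} for the real case. More generally, a fixed point of an $r$-dimensional analytic model is identified by $r+1$ random measurements. This principle is due to Sontag (see \cite{Sontag}), and has been developed by Amir et al.\ \cite{Amir} and by Alberti et al.\ \cite{APSS}. We use a version of it, but it does not apply directly to our problem. There are infinitely many unknowns, each sample involves only a few of them, and the modulus on a bounded set need not determine the signal there.

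\subsection{Motivation}

\subsubsection{The setting}
Throughout, $\phi$ is a Borel function that vanishes outside $\prod_{i=1}^d(0,s_i)$, with integers $s_i\geq2$. Put
\[
s:=\max_i s_i,\qquad I:=(0,1)^d,\qquad P:=\prod_{i=1}^d\{0,\ldots,s_i-1\},
\]
and $\phi_p(x):=\phi(x+p)$ for $x\in I$, $p\in P$. For $u\in\F^P$ write $u\cdot\Phi:=\sum_{p\in P}u_p\phi_p$. Lebesgue measure is denoted by $\mu$.

\begin{definition}\label{ghc}
The generator $\phi$ satisfies the \emph{linear GHC} if $u\cdot\Phi\neq0$ a.e.\ on $I$ for every nonzero $u\in\F^P$. Let $d=1$. Following \cite{LS}, we call $\phi$ a \emph{GHC-generator} if either $\F=\R$ and the linear GHC holds, or $\F=\C$ and every nontrivial real linear combination of
\begin{equation}\label{xi}
|\phi_0|^2,\qquad \Re(\phi_p\bar\phi_0),\qquad \Im(\phi_p\bar\phi_0),\qquad 1\leq p\leq s-1,
\end{equation}
is nonzero a.e.\ on $I$.
\end{definition}

We refer to the cube $n+I$ as the \emph{cell} $n$. A \emph{pattern} is a family $m=\{m_n\}_{n\in\Z^d}$ of nonnegative integers. It defines the random set
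\[
X_m:=\{n+t_{n,j}:n\in\Z^d,\ 1\leq j\leq m_n\},
\]
where the $t_{n,j}$ are independent and uniformly distributed on $I$. The \emph{lower density} of $X\subset\R^d$ is
\[
D^-(X):=\liminf_{\ell\to\infty}\ \inf_{y\in\R^d}\ \ell^{-d}\,\#\big(X\cap(y+[0,\ell]^d)\big).
\]
If the same value is obtained with $\limsup$ and $\sup$, it is the \emph{sampling density} (SD) of $X$.

\subsubsection{The third sample carries only one bit}
The method of \cite{LS} recovers the coefficients one at a time. Once $c_0,\ldots,c_{n-1}$ are known, each sample in cell $n$ places $c_n$ on a circle. Two circles leave two candidates, and the third sample chooses between them. If the choice is postponed, the candidates form a binary tree. We shall see that one additional sample, taken arbitrarily late, eliminates all false branches of this tree together.

\subsubsection{A two-sided signal has no starting point}
Without causality the recursion cannot be started. Nor can one begin by recovering the signal in a single cell, because the GHC does not imply local phase retrieval, as the first example below shows. We replace the recursion by a count of degrees of freedom on the set of cells where a competitor fails to reproduce $|f|$.

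\subsection{Typical generators}\label{examples}

Let $d=1$ and $\phi_p(x)=e^{\ii px}\sin^2\pi x$ for $0\leq p<s$. The functions \eqref{xi} are $\sin^4\pi x$ times $1$, $\cos px$ and $\sin px$, so $\phi$ is a complex GHC-generator. However, reversing and conjugating $u$ does not change $|u\cdot\Phi|$. For $s=2$, the bounded sequence $\ldots,1,2,1,2,\ldots$ and its shift even give signals with the same modulus in all cells. Thus a two-sided theorem for $V(\phi)$ has to use the decay of the coefficients.

Chirp-modulated examples are discussed in \cite{LS}. In any dimension, the linear GHC holds whenever the $\phi_p$ are real-analytic and linearly independent on $I$. This covers tensor product B-splines, over either field.

\subsection{Contributions}

\begin{definition}\label{admissible}
A pattern $m$ is \emph{admissible} if $m_n\geq\kappa$ for all $n$ and the set $E:=\{n:m_n>\kappa\}$ has the following property. If $d=1$, then $E$ is unbounded above and below. If $d\geq2$, then $\operatorname{dist}(n,E)=o(|n|^{1/d})$ as $|n|\to\infty$.
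\end{definition}

There are admissible patterns with SD exactly $\kappa$. Take $m_n=\kappa+1$ on $E$ and $m_n=\kappa$ elsewhere, where $E=A^d$ and $A=\{\pm\lfloor j^{1+1/d}\rfloor:j\geq1\}$. The gaps of $A$ near $x$ have order $|x|^{1/(d+1)}$, so $E$ has density zero and the required property. Our results are as follows.

(i) For $d=1$, a pattern almost surely determines each nonseparable signal in $V(\phi)$, for each GHC-generator $\phi$, if and only if it is admissible (Theorem \ref{main1}). In particular, SD $=2$ suffices in the complex case and SD $=1$ in the real case, with no causality assumption.

(ii) The first $L$ coefficients of a nonseparable causal signal are almost surely determined by $2L$ samples in the complex case and by $L+1$ in the real case (Proposition \ref{local}). The numbers in \cite{LS} are $3L-2$ and $2L-1$. A list version of the algorithm of \cite{LS} works at the critical density with $O(sL\log L)$ operations.

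(iii) Admissible patterns suffice in every dimension, for real generators with the linear GHC and for tensor products of piecewise analytic complex GHC-generators. For every piecewise analytic generator with the linear GHC, they determine the whole function $|f|$ (Theorem \ref{main2}).

(iv) Every set of lower density less than $\kappa$ fails, for almost all signals in a suitable finite-dimensional subspace (Theorem \ref{lower}).

\subsection{Highlights}

\subsubsection{One sample per real unknown}
A signal has $\kappa$ real parameters per cell. Our results say that resolving the loss of phase requires only a set of further samples of density zero. For real signals, the critical density is therefore the same as for sampling with signs.

\subsubsection{No new hypothesis on the line}
Theorem \ref{main1} assumes only the GHC. The generator need not be analytic or even continuous. As in \cite{LS}, the data are exact and the exceptional event of probability zero may depend on the signal. The results are thus of a different type from the uniform ones in \cite{CCSW,CJS,CW}.

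\subsection{Organization}
Section \ref{sec2} treats signals on the line and proves the counting inequality on which the paper rests. Section \ref{sec3} treats several variables and the lower bound. Section \ref{conclusion} concludes, and four auxiliary lemmas are proved in the appendix.

\section{Random PLS of two-sided signals in univariate SISs}\label{sec2}

From now on $f=\sum_kc_k\phi(\cdot-k)$ is the signal, and $g=\sum_ka_k\phi(\cdot-k)$ is a competitor. With $c^{(n)}:=(c_{n-p})_{p\in P}$ we have
\[
f(n+x)=c^{(n)}\cdot\Phi(x),\qquad x\in I.
\]
Thus cell $n$ involves the indices in $n-P$, and the index $k$ is involved in the cells of the box $k+P$. Two indices are \emph{linked} if some cell involves both. Sections \ref{prelim} and \ref{lemmas} are written for arbitrary $d$, for later use.

\subsection{Preliminary on GHC-generators}\label{prelim}

A complex GHC-generator satisfies the linear GHC. Indeed, if $u\cdot\Phi$ vanishes on a set of positive measure, then so do the real and imaginary parts of $(u\cdot\Phi)\bar\phi_0$, and Definition \ref{ghc} gives $u=0$.

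The following description of nonseparability is known in closely related settings \cite{CCSW,CJS}.

\begin{lemma}\label{connected}
Let $\phi$ satisfy the linear GHC.

(i) A signal $f\not\equiv0$ is nonseparable if and only if $\{k:c_k\neq0\}$ is connected with respect to links.

(ii) Let $J\subset\Z^d$ be such that $\{k\in J:c_k\neq0\}$ is connected. If $a_j\bar a_k=c_j\bar c_k$ for all linked $j,k\in J$, including $j=k$, then $a=\zeta c$ on $J$ for some $\zeta\in\T$.
\end{lemma}

\begin{pf}
(i) If the set is disconnected, splitting the sum accordingly separates $f$. Conversely, let $f=f_1+f_2$ with $f_1f_2\equiv0$. By the linear GHC, in each cell the local coefficient vector of $f_1$ or of $f_2$ is zero. Hence their coefficient sequences have disjoint supports with no link between them.

(ii) We have $|a_k|=|c_k|$ on $J$, and $a_j/c_j=a_k/c_k$ for linked $j,k\in J$ with $c_jc_k\neq0$.
\end{pf}

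\subsection{Random phaseless sampling for $V(\phi)$}

Our first main theorem is the following.

\begin{theorem}\label{main1}
Let $d=1$ and $\F\in\{\R,\C\}$. For a pattern $m$, the following statements are equivalent.

(a) $m_n\geq\kappa$ for all $n\in\Z$, and $\{n:m_n>\kappa\}$ is unbounded above and below.

(b) For every GHC-generator $\phi$ over $\F$ and every nonseparable $f\in V(\phi)$, with probability $1$ every $g\in V(\phi)$ with $|g|=|f|$ on $X_m$ equals $\zeta f$ for some $\zeta\in\T$.
\end{theorem}

We prove this in Section \ref{proofmain}. For causal signals there is a local version, which needs no decay.

\begin{proposition}\label{local}
Let $\phi$ be a GHC-generator, let $f\in S(\phi)$ be causal and nonseparable, and let $L\geq2$. Suppose that
\[
m_0\geq1,\qquad m_n\geq\kappa\quad(1\leq n\leq L-2),\qquad m_{L-1}\geq\kappa+1 .
\]
Then with probability $1$ the following holds. If $g\in S(\phi)$ has $a_k=0$ for $k<0$ and $|g|=|f|$ on $X_m\cap(0,L)$, then $(a_0,\ldots,a_{L-1})=\zeta(c_0,\ldots,c_{L-1})$ for some $\zeta\in\T$. In particular, $g=\zeta f$ on $[0,L]$.
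\end{proposition}

The proof is in Section \ref{prooflocal}.

\begin{remark}
The smallest pattern in Proposition \ref{local} has $2L$ samples if $\F=\C$ and $L+1$ samples if $\F=\R$. No choice of fewer points in $[0,L]$ works for almost every signal. Indeed, for any family of at most $2L-1$ linear functionals on $\C^L$, $L\geq2$, the vectors determined up to phase by the moduli of these functionals form a null set \cite[Theorem 1.2]{Xu}. On $\R^L$, at least $L+1$ functionals are needed to determine almost every vector up to sign \cite{BCE,FMNW}.
\end{remark}

\subsection{A list version of phase decoding--coefficient recovery}

Proposition \ref{local} allows the algorithm of \cite{LS} to postpone its decisions. Let $\phi$ and $f$ be as in the proposition. Take $m_0=1$, and for $n\geq1$ take $m_n=\kappa$, except on an infinite set of \emph{checkpoints}, where $m_n=\kappa+1$.

\medskip
\noindent\textbf{Input:} the points of $X_m$ and the samples of $|f|$.

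\noindent\textbf{Initialization:} a list with the single entry $a_0=|f(t_{0,1})|/|\phi_0(t_{0,1})|$. Put $a_k=0$ for $k<0$.

\noindent\textbf{Recursion:} for $n=1,2,\ldots$, treat each entry $(a_0,\ldots,a_{n-1})$ of the list as follows.

\textbf{step 1:} For $1\leq j\leq m_n$ compute
\[
w_j=\sum_{p=1}^{s-1}a_{n-p}\frac{\phi_p(t_{n,j})}{\phi_0(t_{n,j})},\qquad
\rho_j=\frac{|f(n+t_{n,j})|}{|\phi_0(t_{n,j})|}.
\]

\textbf{step 2:} If $(a_{n-s+1},\ldots,a_{n-1})\neq0$, the candidates are the $z\in\F$ with $|z+w_j|=\rho_j$ for $j\leq\kappa$. Otherwise the only candidate is $z=0$.

\textbf{step 3:} Replace the entry by its extensions $(a_0,\ldots,a_{n-1},z)$, for those candidates that satisfy $|z+w_j|=\rho_j$ for all $j\leq m_n$.

\noindent\textbf{Output:} the list at each checkpoint.
\medskip

Almost surely, every entry has at most two extensions. This is clear for $\F=\R$. For $\F=\C$, the current list depends only on earlier samples, so the linear GHC gives $w_1\neq w_2$ almost surely in the first case of step 2. The true sequence, normalized by $c_0>0$, is never discarded: if $s-1$ consecutive coefficients after $c_0$ vanish, then so does the next, by Lemma \ref{connected}. By Proposition \ref{local}, it is almost surely the only entry at every checkpoint.

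Checkpoints at distance $\ell$ therefore give density $\kappa+1/\ell$ on the half-line, at a cost of $O(s2^\ell)$ exact arithmetic operations and square roots per coefficient. The checkpoints defined by $n_0=0$ and $n_{i+1}=n_i+\lceil\log_2\log_2(n_i+4)\rceil$ give density $\kappa$. In that case the first $L$ coefficients cost $O(sL\log L)$ operations.

\subsection{Some lemmas for proving Theorem \ref{main1}: counting}\label{lemmas}

In this subsection $\phi$ satisfies the linear GHC and $f\in S(\phi)$ is fixed. For $n\in\Z^d$ define
\[
\mathcal M_n:=\big\{u\in\F^P:\ |u\cdot\Phi|=|c^{(n)}\cdot\Phi|\text{ on a subset of $I$ of positive measure}\big\}.
\]
Although local phase retrieval may fail, the local ambiguities are few.

\begin{lemma}\label{countable}
Each $\mathcal M_n$ is a union of at most countably many orbits $\T u$. If $\F=\R$, then $\mathcal M_n=\{\pm c^{(n)}\}$.
\end{lemma}

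See Section \ref{app1} for the proof. The next lemma is the form of the principle of \cite{Sontag,Amir,APSS} that we need. It allows a different function for each sample and requires only measurability in the sampling variable. It is proved in Section \ref{app2}.

\begin{lemma}\label{witness}
Let $Z$ be a real semialgebraic set and let $r>\dim Z$. For $1\leq j\leq r$, let $q_j(z,t)$ be a real polynomial in $z$ whose finitely many coefficients are Borel functions of $t\in I$. For almost every $(t_1,\ldots,t_r)\in I^r$, there is no $z\in Z$ such that
\[
q_j(z,t_j)=0\quad\text{and}\quad\mu\{t:q_j(z,t)=0\}=0\qquad\text{for all }j.
\]
\end{lemma}

Choose one vector from each orbit of each $\mathcal M_n$. Let $G$ be the multiplicative group generated by $-1$ and the nonzero entries of all these vectors. It is countable and does not depend on the sampling points.

Now let $g\in S(\phi)$. Call the cell $n$ \emph{matched} if $a^{(n)}\in\mathcal M_n$, and let $B=B(g)$ be the set of unmatched cells. Call the index $k$ \emph{free} if $k+P\subset B$. If $k$ is not free and $a_k\neq0$, we call the coset $a_kG$ the \emph{color} of $k$. All nonzero coefficients involved in a matched cell lie in one coset $\zeta G$ with $\zeta\in\T$. So every color has this form, and \emph{a matched cell carries at most one color}. If $\F=\R$, the only possible color is $G$.

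For a finite set $F\subset B$, let $\alpha(F)$ be the number of free indices in $F-P$, and let $\gamma(F)$ be the number of different colors in $F-P$. We write $x_+=\max\{x,0\}$.

\begin{lemma}\label{count}
Let $m$ be any pattern. With probability $1$, for every $g\in S(\phi)$ with $|g|=|f|$ on $X_m$ and every finite $F\subset B(g)$,
\begin{equation}\label{key}
\sum_{n\in F}m_n\leq\kappa\,\alpha(F)+(\gamma(F)-1)_+ .
\end{equation}
\end{lemma}

\begin{pf}
For a finite $F\subset\Z^d$, consider the sets $Z\subset\F^{F-P}$ obtained as follows. Choose $\alpha$ coordinates to be arbitrary and some others to be zero. Divide the remaining ones into $\gamma\geq0$ nonempty classes, and choose $w_k\in G$ for each of these coordinates. On the $i$th class require $z_k=\zeta_iw_k$, where $\zeta_1=1$ and $\zeta_2,\ldots,\zeta_\gamma$ range over $\T$. Then $Z$ is semialgebraic and
\[
\dim Z\leq\kappa\alpha+(\gamma-1)_+ .
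\]
There are countably many pairs $(F,Z)$. To each pair with $\sum_{n\in F}m_n>\dim Z$, apply Lemma \ref{witness} with $m_n$ copies of
\[
q_n(z,t)=|z^{(n)}\cdot\Phi(t)|^2-|f(n+t)|^2,\qquad n\in F.
\]
With probability $1$, for none of these pairs does $Z$ contain a point that reproduces all samples in the cells of $F$ and leaves all those cells unmatched.

Now let $g$ and $F$ be as in the statement. Multiplying $g$ by an element of $\T$ changes neither its samples nor $B$, $\alpha(F)$, $\gamma(F)$. So if $\gamma(F)\geq1$, we may assume that one of the colors in $F-P$ is $G$. Then $(a_k)_{k\in F-P}$ lies in one of the sets $Z$ with $\alpha=\alpha(F)$ and $\gamma=\gamma(F)$. Hence $\sum_{n\in F}m_n\leq\dim Z$.
\end{pf}

Inequality \eqref{key} resembles the counting conditions of rigidity theory \cite{Laman}: each color behaves like a rigid body that can only rotate. On the line it has the following consequence.

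\begin{lemma}\label{runs}
Let $d=1$, and let $g$ satisfy \eqref{key} for all finite $F\subset B(g)$.

(i) $B(g)$ contains no nonempty interval $F=\{n_1,\ldots,n_2\}$ such that $m_n\geq\kappa$ on $F$ and the cells $n_1-1$ and $n_2+1$ are matched.

(ii) If $m$ is admissible, then $B(g)=\emptyset$.
\end{lemma}

\begin{pf}
(i) Suppose that $F$ is such an interval. A free index $k\in F-P$ satisfies $k+P\subset F$, so $\alpha(F)\leq\#F-1$ because $s\geq2$. Every other index in $F-P$ is involved in cell $n_1-1$ or in cell $n_2+1$. Hence $\gamma(F)\leq2$, and $\gamma(F)\leq1$ if $\F=\R$. In both cases $(\gamma(F)-1)_+\leq\kappa-1$. Now \eqref{key} gives $\kappa\#F\leq\kappa\#F-1$, which is false.

(ii) By (i), a nonempty $B(g)$ must contain a half-line. Choose in it a finite interval $F$ with more than $\kappa(s-1)$ elements of $E$. Then $\sum_{n\in F}m_n>\kappa\#(F-P)$. The right side of \eqref{key} is at most $\kappa\#(F-P)$, a contradiction.
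\end{pf}

\subsection{Some lemmas for proving Theorem \ref{main1}: behavior at infinity}

It remains to pass from matched cells to equality of signals. In this subsection $d=1$ and $\phi$ is a complex GHC-generator. We use the standard lifting of quadratic data to Hermitian matrices, as in \cite{CSV}.

Let $\mathcal H$ be the real vector space of Hermitian matrices $H=(H_{pq})_{0\leq p,q\leq s-1}$. Put
\[
h_H:=\sum_{p,q}H_{pq}\phi_p\bar\phi_q,\qquad
\mathcal K:=\{H\in\mathcal H:h_H=0\text{ a.e.\ on }I\},
\]
\[
\pi_-H:=(H_{p+1,q+1})_{0\leq p,q\leq s-2},\qquad
\pi_+H:=(H_{pq})_{0\leq p,q\leq s-2}.
\]
In this notation the GHC reads
\begin{equation}\label{ghcmatrix}
\pi_-H=0\ \text{ and }\ \mu\{h_H=0\}>0\quad\Longrightarrow\quad H=0.
\end{equation}
A \emph{chain} is a sequence $\{H_n\}$ in $\mathcal H$, indexed by consecutive integers, such that $\pi_+H_n=\pi_-H_{n+1}$. Two signals $f$ and $g$ give the chain
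\begin{equation}\label{chain}
H_n=\big(a_{n-p}\bar a_{n-q}-c_{n-p}\bar c_{n-q}\big)_{p,q},\qquad
h_{H_n}=|g(n+\cdot)|^2-|f(n+\cdot)|^2 .
\end{equation}

On a matched cell the moduli agree on a set of positive measure. The first lemma below upgrades this to agreement almost everywhere in all distant cells. The second is the only place where decay is used. They are proved in Sections \ref{app3} and \ref{app4}.

\begin{lemma}\label{tails}
Fix $f\in S(\phi)$, and let $m_n\geq2$ for all $n$. With probability $1$, for every $g\in S(\phi)$ with $|g|=|f|$ on $X_m$ and $B(g)=\emptyset$, the chain \eqref{chain} satisfies $H_n\in\mathcal K$ for all but finitely many $n$.
\end{lemma}

\begin{lemma}\label{decay}
Let $\{H_n\}_{n\in\Z}$ be a chain such that every $h_{H_n}$ vanishes on a set of positive measure. Suppose that $H_n\in\mathcal K$ for all $n\leq n_0$, for some $n_0$, and that $H_n\to0$ as $|n|\to\infty$. Then $H_n=0$ for all $n$.
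\end{lemma}

\subsection{Proof of Theorem \ref{main1}}\label{proofmain}

\subsubsection{Sufficiency}
Assume (a). By Lemmas \ref{count} and \ref{runs}, with probability $1$ every $g\in V(\phi)$ with the same samples as $f$ has $B(g)=\emptyset$. If $\F=\R$, then $a^{(n)}=\pm c^{(n)}$ for each $n$, by Lemma \ref{countable}. If $\F=\C$, the chain \eqref{chain} tends to zero at both ends because $a,c\in\ell^2$. On the event of Lemma \ref{tails}, it vanishes by Lemma \ref{decay}. In both cases $a_j\bar a_k=c_j\bar c_k$ for all linked $j,k$, and Lemma \ref{connected} gives (b).

\subsubsection{Every cell needs $\kappa$ samples}
Suppose that $m_n<\kappa$ for some $n$, and let $\phi$ be any GHC-generator. The signals
\[
f_\zeta=\phi(\cdot-n)+\zeta\phi(\cdot-n+s-1),\qquad\zeta\in\T,
\]
are nonseparable, and no two are proportional. Their moduli agree outside cell $n$. If $m_n=0$, then $f_1$ and $f_{-1}$ have the same samples. Otherwise $\F=\C$ and $m_n=1$. By the GHC, $w=(\phi_{s-1}\bar\phi_0)(t_{n,1})$ is almost surely not real. Then $\zeta=\bar w/w$ differs from $1$ and satisfies $\Re(\zeta w)=\Re w$. So $f_\zeta$ and $f_1$ have the same samples, and (b) fails.

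\subsubsection{Extra samples are needed in both directions}
Suppose that $m_n\leq\kappa$ for all large $n$. After a translation, and after adding points, we may assume that every cell $n\geq1$ contains exactly $\kappa$ distinct sampling points. The construction works for every position of these points. Let $s=2$ and
\[
\phi_0(x)=\sin^2\pi x,\qquad\phi_1=r\phi_0,\qquad
r(x)=\begin{cases}e^{\ii x/2}/10,&\F=\C,\\ x/10,&\F=\R.\end{cases}
\]
This is a GHC-generator. Let $c_k=2^{-k}$ for $k\geq0$ and $c_k=0$ for $k<0$, so that $f\in V(\phi)$ is nonseparable. Put $a_k=c_k$ for $k\leq0$. Suppose that $a_{n-1}$ has been chosen with $\lambda:=|a_{n-1}|/c_{n-1}\in[\frac12,\frac32]$. With $r_j=r(t_{n,j})$ and $b_j=|\frac12+r_j|$, the samples in cell $n$ require
\begin{equation}\label{circles}
|a_n+a_{n-1}r_j|=c_{n-1}b_j,\qquad1\leq j\leq\kappa.
\end{equation}

We claim that \eqref{circles} has two distinct solutions $a_n$. This is clear if $\F=\R$. If $\F=\C$, then $b_j\geq\frac12$ and
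\[
|b_1^2-b_2^2|=|\Re(r_1-r_2)|=|r_1-r_2|\sin\frac{t_{n,1}+t_{n,2}}4<\frac12|r_1-r_2|.
\]
Therefore $|b_1-b_2|<\lambda|r_1-r_2|<1\leq b_1+b_2$, and the two circles meet in two points.

Either solution satisfies
\[
\big||a_n|-c_n\big|\leq\frac{|a_{n-1}|+c_{n-1}}{10}\leq\frac{c_n}2,
\]
so the construction can be continued from both. We obtain uncountably many $g\in V(\phi)$ with $a_0=1$ and the same samples as $f$. Hence (b) fails.

If instead $m_n\leq\kappa$ for all sufficiently negative $n$, reflect the construction. The function $\phi(2-\cdot)$ is again a GHC-generator, since the ratio of its two pieces is $1/r(1-x)$. \hfill$\Box$

\subsection{Proof of Proposition \ref{local}}\label{prooflocal}

We may take $m_n=0$ outside $\{0,\ldots,L-1\}$. Work on the event of Lemma \ref{count}, intersected with the event $\phi_0(t_{0,1})\neq0$. The cells $n<0$ are matched because both signals vanish there. Cell $0$ is matched because its sample gives $|a_0|=|c_0|$.

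Suppose that $B(g)$ meets $\{1,\ldots,L-1\}$, and let $F=\{n_1,\ldots,n_2\}$ be a maximal interval of the intersection. Cell $n_1-1$ is matched, so Lemma \ref{runs}(i) forces $n_2=L-1$. The indices of $F-P$ below $n_1$ are involved in cell $n_1-1$. They are not free and carry at most one color. There are $\#F$ other indices, so $\alpha(F)\leq\#F$ and $\alpha(F)+\gamma(F)\leq\#F+1$. The right side of \eqref{key} is therefore at most $\kappa\#F$. The left side is at least $\kappa\#F+1$, a contradiction.

Thus all cells $n\leq L-1$ are matched. If $\F=\R$, then $a^{(n)}=\pm c^{(n)}$ for these $n$. If $\F=\C$, the chain \eqref{chain} has $H_{-1}=0$, and \eqref{ghcmatrix} gives successively $H_0=\cdots=H_{L-1}=0$. Since $f$ is nonseparable, consecutive points of the support of $c$ differ by at most $s-1$. So Lemma \ref{connected}(ii) applies with $J=\{0,\ldots,L-1\}$. \hfill$\Box$

\section{Random phaseless sampling in multivariate SISs}\label{sec3}

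We call $\phi$ \emph{piecewise analytic} if all $\phi_p$ are real-analytic on $I$. Distances in $\Z^d$ are taken in the maximum norm. The \emph{neighbors} of a cell $n$ are the $2d$ cells $n\pm e_i$, where $e_1,\ldots,e_d$ is the standard basis.

\subsection{Random PLS at density $\kappa$ in every dimension}

Our second main theorem requires only the linear GHC in its first two parts. It therefore also covers complex signals with a real generator.

\begin{theorem}\label{main2}
Let $d\geq1$, let $\phi$ satisfy the linear GHC, and let $m$ be admissible. If $\F=\C$, assume also that $\phi$ is piecewise analytic. Fix $f\in S(\phi)$. With probability $1$, every $g\in S(\phi)$ with $|g|=|f|$ on $X_m$ has the following properties.

(i) $|g|=|f|$ on every cell.

(ii) If $\F=\R$ and $f$ is nonseparable, then $g=\pm f$.

(iii) Let $\F=\C$ and $\phi(x)=\psi_1(x_1)\cdots\psi_d(x_d)$, where the $\psi_i$ are piecewise analytic complex GHC-generators. If $f,g\in V(\phi)$ and $f$ is nonseparable, then $g=\zeta f$ for some $\zeta\in\T$.
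\end{theorem}

The generators in (iii) automatically satisfy the linear GHC, because their pieces are analytic and linearly independent.

\medskip
\begin{pf}
Work on the event of Lemma \ref{count}. The main task is to show that $B=B(g)$ is empty. For $d=1$ this is Lemma \ref{runs}. Let $d\geq2$, and suppose that $B\neq\emptyset$. Put $Q_L=\{n:\|n\|_\infty\leq L\}$ and $N(L)=\#(B\cap Q_L)$. We show that $N$ grows faster than is possible in $\Z^d$. Define
\begin{align*}
B^+&=\{n\in B:n+e_i\in B\text{ for some }i\},\\
T'&=\{n\in B^+:\text{the index $n$ is not free}\},\qquad T=T'\cup(B\cap E).
\end{align*}

\emph{Step 1: every cell of $B$ has a neighbor in $B$.}
Suppose that $n\in B$ has only matched neighbors, and take $F=\{n\}$. For $k\in n-P$, the box $k+P$ contains $n$ and at least $d$ of its neighbors, since all $s_i\geq2$. Hence $\alpha(F)=0$, and each color in $n-P$ is carried by at least $d$ of the $2d$ neighbors. So $\gamma(F)\leq2$, and $\gamma(F)\leq1$ if $\F=\R$. Now \eqref{key} gives $m_n\leq\kappa-1$, a contradiction.

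\emph{Step 2: every cell of $B$ is close to $T$.}
If $n\in B^+\setminus T$, then $n$ is free, so $n+\{0,1\}^d\subset B$. Since $d\geq2$, it follows that $n+e_j\in B^+$ for every $j$. Consequently, a lattice path with steps in $\{e_1,\ldots,e_d\}$ that starts in $B^+$ and ends in $E$ must meet $T$.

Let $R=R(L)=\max_{n\in Q_L}\operatorname{dist}(n,E)$. Admissibility gives $R(L)^d=o(L)$. Let $L$ be large and $n\in B\cap Q_{L/2}$. By Step 1 there is $n'\in B^+$ within distance $1$ of $n$. Some point of $E$ lies within distance $R$ of $n'+(R,\ldots,R)\in Q_L$, and hence in $n'+\{0,\ldots,2R\}^d$. Joining $n'$ to it by a path as above, we find a point of $T\cap Q_L$ within distance $2R+1$ of $n$. Therefore
\begin{equation}\label{near}
N(L/2)\leq(4R(L)+3)^d\,\#(T\cap Q_L).
\end{equation}

\emph{Step 3: $T$ is controlled by the growth of $B$.}
Take $F=B\cap Q_L$, and write $\alpha=\alpha(F)$ and $\gamma=\gamma(F)$. Inequality \eqref{key}, multiplied by $2$ in the real case, implies
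\begin{equation}\label{countbox}
2N(L)+\#(F\cap E)\leq2\alpha+\gamma .
\end{equation}
An \emph{arrow} is an ordered pair of neighboring cells whose first member lies in $B\cap Q_{L+s}$. There are $2dN(L+s)$ arrows. We distribute some of them, noting that $k+P\subset Q_{L+s}$ for all $k\in F-P$.

A free index $k\in F-P$ receives the $2d$ arrows $(k,k+e_i)$ and $(k+e_i,k)$, $1\leq i\leq d$. These have both ends in $B$, and different indices receive different arrows.

A cell $n\in T'\cap Q_L$ receives one arrow $(n,n+e_i)$ with both ends in $B$. This arrow has not been used, because the index $n$ is not free.

For each of the $\gamma$ colors, choose an index $k\in F-P$ of that color. The box $k+P$ contains matched and unmatched cells. So it contains a lattice edge joining cells of the two kinds, say in direction $e_i$. For each $j\neq i$, this edge lies in a unit square of the box parallel to $e_i$ and $e_j$. One of the other three sides of that square also joins cells of the two kinds. This produces $d$ distinct edges, each of which gives an arrow from $B$ to a matched cell in $k+P$. Assign these arrows to the color. Since a matched cell carries at most one color, different colors receive different arrows.

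It follows that
\[
2d\alpha+\#(T'\cap Q_L)+d\gamma\leq2dN(L+s).
\]
Together with \eqref{countbox}, this gives
\begin{equation}\label{growth}
\#(T\cap Q_L)\leq2d\big(N(L+s)-N(L)\big).
\end{equation}

\emph{Step 4: $B$ is empty.}
By \eqref{near}, \eqref{growth} and $R(L)^d=o(L)$, for every $K>0$ we have
\[
N(L+s)-N(L)\geq\frac KL\,N(L/2)\qquad\text{for all large }L.
\]
Let $M$ be a large multiple of $s$, and sum over $L=2M+js$, $0\leq j<2M/s$. We get $N(4M)\geq\frac K{2s}N(M)$. With $K=2s\,4^{d+1}$, iteration gives $N(4^jM)\geq4^{j(d+1)}N(M)$ for all $j$. This contradicts $N(M)>0$ and $N(L)\leq(2L+1)^d$.

\emph{Step 5: conclusion.}
All cells are now matched. If $\F=\R$, then $a^{(n)}=\pm c^{(n)}$ for each $n$. This gives (i), and (ii) follows from Lemma \ref{connected}. If $\F=\C$, then in each cell the analytic function $|g|^2-|f|^2$ vanishes on a set of positive measure, and hence identically. This proves (i).

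For (iii), first let $\psi$ be one of the $\psi_i$. Let $\{Y_{jk}\}$ be a complex array, indexed by the pairs of integers linked for $\psi$, that tends to zero at infinity. We claim that
\begin{equation}\label{products}
\sum_{j,k}Y_{jk}\psi(x-j)\overline{\psi(x-k)}=0\ \text{ on }\R\setminus\Z\quad\Longrightarrow\quad Y=0 .
\end{equation}
Taking real and imaginary parts shows that the Hermitian arrays $Y+Y^*$ and $\ii(Y-Y^*)$ satisfy the same identity. Each defines a chain in $\mathcal K$ that tends to zero, so each vanishes by Lemma \ref{decay}.

Now let $Y_{jk}=a_j\bar a_k-c_j\bar c_k$ for linked $j,k\in\Z^d$. By (i),
\[
\sum_{j,k}Y_{jk}\prod_{i=1}^d\psi_i(x_i-j_i)\overline{\psi_i(x_i-k_i)}=0\qquad\text{on }(\R\setminus\Z)^d.
\]
Fix $x_2,\ldots,x_d$. The coefficient of $\psi_1(x_1-j_1)\overline{\psi_1(x_1-k_1)}$ is a sum over a fixed finite set of the remaining indices, and it tends to zero as $|j_1|\to\infty$. It vanishes by \eqref{products}. Repeating the argument in the other variables gives $Y=0$, and Lemma \ref{connected} finishes the proof.
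\end{pf}

\begin{remark}
Let $\phi$ be a tensor product B-spline of any orders $s_i\geq2$. By Theorem \ref{main2}(ii), a given nonseparable real spline is almost surely determined up to sign at SD $=1$. By Theorem \ref{main2}(i), for a given complex spline the samples at SD $=2$ almost surely contain all the information in $|f|$. In particular, if $|f|$ determines $f$ up to a unimodular factor and conjugation, then so do these samples.
\end{remark}

\subsection{The density cannot be lowered}

Theorem \ref{main1} shows that on the line no cell of a pattern can have fewer than $\kappa$ samples. A dimension count gives a lower bound for arbitrary sets in all dimensions.

\begin{theorem}\label{lower}
Let $\phi$ satisfy the linear GHC, and let $X\subset\R^d$ have $D^-(X)<\kappa$. Then there is a nonempty finite $J\subset\Z^d$ with the following property. For almost every $c\in\F^J$, the signal $f=\sum_{k\in J}c_k\phi(\cdot-k)$ is nonseparable, and some $g=\sum_{k\in J}a_k\phi(\cdot-k)$ satisfies $|g|=|f|$ on $X$ but $|g|\neq|f|$ on a set of positive measure.
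\end{theorem}

\begin{pf}
For some $\varepsilon>0$ there are cubes of arbitrarily large side $\ell$ that contain $r\leq(\kappa-\varepsilon)\ell^d$ points of $X$. Let $J$ be the lattice box of those $k$ for which $k+\prod_i(0,s_i)$ lies in such a cube. Then $\#J\geq(\ell-s-1)^d$, so $r\leq\kappa\#J-2$ if $\ell$ is large.

The squared samples in the cube define a real polynomial map $\F^J\to\R^r$. Almost every $c$ has no zero entry and is a point where the differential of this map has its largest rank. For such $c$, the signal $f$ is nonseparable by Lemma \ref{connected}. By the constant rank theorem, the fiber through $c$ contains a manifold of dimension at least $2$, and we may assume that its points have no zero entry.

Suppose that a point $a$ of this manifold gives $|g|=|f|$ a.e. Then all cells are matched, so linked indices of $J$ have the same color. Hence $a\in\zeta G^J$ for some $\zeta\in\T$. These vectors form a countable union of circles or points, which cannot cover the manifold.
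\end{pf}

\section{Conclusion}\label{conclusion}

Under the GHC of Li and Sun, the critical density for random PLS of a given nonseparable signal is $2$ in the complex case and $1$ in the real case. It is attained, and causality is not needed (Theorems \ref{main1} and \ref{lower}). For causal signals the local sample count is optimal, and reconstruction takes nearly linear time in exact arithmetic. The same critical densities hold in several variables for the generators of Theorem \ref{main2}.

We make no claim about stability under noise. The necessity of the extra samples in Theorem \ref{main1} refers to the class of all GHC-generators, and we have not decided which individual generators can do without them. For $d\geq2$, the condition on $E$ in Definition \ref{admissible} is only proved to be sufficient.

\section{Appendix}

\subsection{Proof of Lemma \ref{countable}}\label{app1}

Write $b=|c^{(n)}\cdot\Phi|$. If $\F=\R$ and $u\in\mathcal M_n$, then the product of $(u-c^{(n)})\cdot\Phi$ and $(u+c^{(n)})\cdot\Phi$ vanishes on a set of positive measure. So $u=\pm c^{(n)}$. If $c^{(n)}=0$, then $\mathcal M_n=\{0\}$. We may therefore assume that $\F=\C$ and $b>0$ a.e.

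Let $\nu=\#P$ and $M=2\nu-1$. By the linear GHC, $\Phi(x)$ avoids any given proper subspace of $\C^P$ for a.e.\ $x$. By Fubini's theorem, almost every $(x_1,\ldots,x_M)\in I^M$ has the following two properties: any $\nu$ of the vectors $\Phi_j=\Phi(x_j)$ are linearly independent, and all $b_j=b(x_j)$ are positive. We claim that, for such a tuple, only finitely many orbits $\T u$ satisfy $|u\cdot\Phi_j|=b_j$ for all $j$.

Consider the complex bilinear map
\[
\beta(u,v)=\big((u\cdot\Phi_j)(v\cdot\overline{\Phi_j})\big)_{j=1}^M .
\]
If $u,v\neq0$, each of the two factors vanishes for at most $\nu-1$ values of $j$, so $\beta(u,v)\neq0$. This is the full spark argument of \cite{BCE}. By compactness, $\|\beta(u,v)\|\geq\eta\|u\|\|v\|$ for some $\eta>0$. On the complex algebraic set
\[
Y=\big\{(u,v):\ u\cdot\Phi_1=b_1,\ \ \beta(u,v)=(b_j^2)_{j=1}^M\big\},
\]
the product $\|u\|\|v\|$ is therefore bounded. Also $u\cdot\Phi_1=v\cdot\overline{\Phi_1}=b_1>0$ on $Y$, so both norms are bounded away from zero. Hence $Y$ is bounded, and a bounded complex affine algebraic set is finite. Each orbit in question contains a vector $u$ with $(u,\bar u)\in Y$. This proves the claim.

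Suppose that $\mathcal M_n$ contains uncountably many orbits. Then there are $\varepsilon>0$ and vectors $u_1,u_2,\ldots$ in distinct orbits such that the sets $\Omega_i=\{x:|u_i\cdot\Phi(x)|=b(x)\}$ have measure at least $\varepsilon$. The set of tuples that lie in infinitely many of the Cartesian powers $\Omega_i^M$ has measure at least $\varepsilon^M$. This contradicts the claim. \hfill$\Box$

\subsection{Proof of Lemma \ref{witness}}\label{app2}

Let $Z^*$ be the set of $z\in Z$ such that $\mu\{t:q_j(z,t)=0\}=0$ for all $j$. It is Borel by Tonelli's theorem. The set
\[
\mathcal N=\{(t_1,\ldots,t_r):\text{ some }z\in Z^*\text{ has }q_j(z,t_j)=0\text{ for all }j\}
\]
is a projection of a Borel set, and hence is Lebesgue measurable \cite[Theorem 21.10]{Kechris}. We prove by induction on $r$ that it is null. With the convention $\dim\emptyset=-1$, the case $r=0$ is trivial.

Let $r\geq1$. A semialgebraic set is a finite union of connected semialgebraic real-analytic submanifolds \cite[Proposition 2.9.10]{BCR}. So we may assume that $Z$ is such a manifold, and that there is a point $z_0\in Z^*$. For a.e.\ $t_1$ we have $q_1(z_0,t_1)\neq0$. Then
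\[
Z(t_1)=\{z\in Z:q_1(z,t_1)=0\}
\]
is a semialgebraic subset with empty interior in $Z$, so $\dim Z(t_1)\leq\dim Z-1<r-1$. The induction hypothesis, applied to $Z(t_1)$ and $q_2,\ldots,q_r$, shows that the section of $\mathcal N$ at $t_1$ is null. Fubini's theorem completes the proof. \hfill$\Box$

\subsection{Proof of Lemma \ref{tails}}\label{app3}

First, there is $\delta>0$ such that
\begin{equation}\label{delta}
\mu\{h_H\neq0\}\geq\delta\qquad\text{for all }H\in\mathcal H\setminus\mathcal K.
\end{equation}
Indeed, the left side is lower semicontinuous in $H$ by Fatou's lemma. It is positive on the unit sphere of a complement of $\mathcal K$, and so has a positive minimum there. It is unchanged when $H$ is multiplied by a nonzero real number or an element of $\mathcal K$ is added.

Let $\mathcal C$ be the set of all matrices $(u_p\bar u_q-c_{n-p}\bar c_{n-q})_{p,q}$ with $n\in\Z$ and $u\in\mathcal M_n$. It is countable by Lemma \ref{countable}. For $t\in I$ put
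\[
\mathcal L(t)=\operatorname{span}_{\R}\{H\in\mathcal C:h_H(t)=0\}.
\]
There are countably many finite intersections of the sets $\{h_H=0\}$, $H\in\mathcal C$. So almost every $t$ lies in none of those intersections that have measure zero. For such $t$, choosing a basis of $\mathcal L(t)$ from its defining spanning set shows that the functions $h_H$, $H\in\mathcal L(t)$, have a common zero set of positive measure. By \eqref{ghcmatrix},
\begin{equation}\label{injective}
\pi_-\text{ is injective on }\mathcal L(t)\text{ for a.e. }t.
\end{equation}

For $\ell\geq1$, let $W_{n,\ell}$ be the linear space of last terms of the chains $H_{n-\ell},\ldots,H_n$ that satisfy
\[
H_k\in\mathcal L(t_{k,1})\quad(n-\ell\leq k\leq n),\qquad
h_{H_k}(t_{k,2})=0\quad(n-\ell\leq k<n).
\]
These spaces decrease with $\ell$, so they are eventually equal to their intersection $W_n$. The map $\mathcal L$ takes countably many values, each on a Borel set, and $W_{n,\ell}$ is obtained from finitely many sampling points by linear algebra. Hence $W_n$ is a measurable random subspace. It is independent of $t_{n,2}$. Put
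\[
W_n'=\{H\in W_n:h_H(t_{n,2})=0\}.
\]
Deleting the last term of a sufficiently long chain shows that $\pi_-W_{n+1}\subset\pi_+W_n'$. Since $W_{n+1}\subset\mathcal L(t_{n+1,1})$, \eqref{injective} gives, almost surely,
\[
\dim W_{n+1}\leq\dim W_n'\leq\dim W_n\leq s^2\qquad\text{for all }n\in\Z.
\]
So $W_n'\neq W_n$ for at most $s^2$ integers $n$. On the other hand, independence and \eqref{delta} give $\mathbb P(W_n'\neq W_n)\geq\delta\,\mathbb P(W_n\not\subset\mathcal K)$. Summing over $n$, we obtain
\[
\sum_{n\in\Z}\mathbb P(W_n\not\subset\mathcal K)\leq s^2/\delta .
\]
By the Borel--Cantelli lemma, almost surely $W_n\subset\mathcal K$ for all but finitely many $n$.

Finally, let $g$ be as in the lemma. Each matrix $H_k$ of \eqref{chain} belongs to $\mathcal C$, and $h_{H_k}$ vanishes at $t_{k,1}$ and $t_{k,2}$. Hence $H_n\in W_n$ for all $n$, and the lemma follows. \hfill$\Box$

\subsection{Proof of Lemma \ref{decay}}\label{app4}

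Let $\mathcal U\subset\mathcal K$ be the linear space of last terms of chains that lie in $\mathcal K$ and are infinite to the left. Deleting the last term shows that $\pi_-\mathcal U\subset\pi_+\mathcal U$. By \eqref{ghcmatrix}, $\pi_-$ is injective on $\mathcal U$. Thus
\[
\dim\mathcal U=\dim\pi_-\mathcal U\leq\dim\pi_+\mathcal U\leq\dim\mathcal U.
\]
So $\pi_-$ and $\pi_+$ are isomorphisms from $\mathcal U$ onto the same space, and $A=\pi_-^{-1}\pi_+$ is an automorphism of $\mathcal U$.

By hypothesis $H_n\in\mathcal U$ for $n\leq n_0$. Whenever $H_n\in\mathcal U$, the matrix $H=H_{n+1}-AH_n$ satisfies $\pi_-H=0$ and $h_H=h_{H_{n+1}}$ a.e. Hence $H=0$ by \eqref{ghcmatrix}. By induction, all $H_n$ lie in $\mathcal U$, and $H_n=A^nH_0$ for all $n\in\Z$.

Let $\mathcal U_0$ be the span of all $H_n$. It is finite-dimensional and invariant under $A$ and $A^{-1}$. Since $A^{\pm j}H_n=H_{n\pm j}\to0$ as $j\to\infty$, both $A^j$ and $A^{-j}$ tend to zero in operator norm on $\mathcal U_0$. Their product is the identity, so $\mathcal U_0=\{0\}$. \hfill$\Box$

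\end{document}
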